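# Power Series Kernels with Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract** The known error bounds for multivariate scattered data interpolation with power series kernels couple the fill distance $h$ to a polynomial degree of size at most $1/h$. We show that, for all summable nonnegative weights, the degree can be replaced by the number of distinct exponents per variable. We then prove lower bounds for factorizable kernels built from $\varphi(t)=\sum\varphi_jt^{\lambda_j}$ with $\lambda_0=0$. If the $\varphi_j$ are nonincreasing, and the $\lambda_j$ satisfy a doubling condition and have at least logarithmic gaps, the squared worst-case error is $\sum_{j\ge1/h}\varphi_j$, up to constant factors in the error and in $h$. Neither condition on the exponents can be omitted. For geometric and factorial coefficients we determine the logarithm of the error in the same sense without these conditions, also for dot product kernels. The main tool is a sharp estimate for fewnomials: the $r$-neighbourhood of the zero set of an $n$-term exponential sum with real exponents has volume at most $C_dnr$ in the unit cube.

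**Keywords:** power series kernels, lacunary series, fewnomials, Turán–Nazarov inequality, lower bounds, convergence orders

**Classification:** 41A05, 41A17, 41A25, 41A63, 32A60

## 1 Introduction

Zwicknagl [1] introduced the power series kernels

$$K(x,y)=\sum_{\alpha\in\mathbb N_0^d}w_\alpha\frac{x^\alpha y^\alpha}{\alpha!^2}$$

on $(-1,1)^d$. She proved that interpolation of functions from their native spaces converges like $e^{-a/h}$ or $e^{a\log(bh)/h}$ in the fill distance $h$ if $w_\alpha/\alpha!^2$ decays geometrically or factorially, respectively. She also observed that the theory remains valid if some weights vanish. We ask how far the bounds can be improved in that case, and what remains of them if the weights decay slowly.

The proofs in [1], like the sampling inequalities of Rieger and Zwicknagl [2], rest on polynomial reproduction. By a theorem of Madych and Nelson [3], polynomials of degree up to $c/h$ are controlled by their values at the data sites. This argument cannot profit from missing monomials. Finer univariate results are due to Zwicknagl and Schaback [4] and to Karvonen and Suzuki [5], who give almost matching upper and lower bounds for positive, rapidly decaying weights.

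In one variable, Descartes' rule of signs suggests counting terms instead of degrees. For scattered points in several variables there is an obstacle. One must at least know that a polynomial with $n$ terms cannot vanish on a set with fill distance much smaller than $1/n$. Descartes' rule bounds the surface area of the zero set, but it does not exclude a large number of tiny components.

For polynomials of given degree this is settled by Wongkew's bound [6] for the volume of a neighbourhood of the zero set. The general method behind such bounds [7], which Yomdin [8] and Friedland and Yomdin [9] used for discrete Remez and Turán–Nazarov inequalities, requires the number of connected components. The fewnomial estimates of Khovanskii [10] and of Bihan and Sottile [11] for this number are of size $2^{O(n^2)}$.

In sections 3 and 4 we avoid counting components and prove the volume bound with the optimal, linear dependence on $n$. Section 5 turns it into an error bound for every power series kernel with summable coefficients. Section 6 gives matching lower bounds for large families of factorizable and dot product kernels. For

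$$K(x,y)=\prod_{i=1}^d\varphi(x_iy_i),\qquad\varphi(t)=\sum_{j=0}^\infty\varphi_jt^{\lambda_j},$$

we obtain for instance the following orders in every dimension, where $0<q<1$ and $s>0$.

| $\lambda_j$ | $\varphi_j$ | bound from [1] | worst-case error |
|---|---|---|---|
| $j^2$ | $q^{\lambda_j}$ | $e^{-a/h}$ | $\exp(-\Theta(h^{-2}))$ |
| $2^j+j-1$ | $q^{\lambda_j}$ | $e^{-a/h}$ | $\exp(-e^{\Theta(1/h)})$ |
| $2^j+j-1$ | $2^{-j}$ | none | $\exp(-\Theta(1/h))$ |
| $j^2$ | $(j+1)^{-1-2s}$ | none | $\Theta(h^s)$ |

The third kernel has unbounded first derivatives, and yet it gives spectral convergence up to the boundary. In contrast to the first line, the dot product kernel with the same $\varphi$ has error $\exp(-\Theta(1/h))$ for $d\ge2$, so there the order in [1] cannot be improved. Section 7 shows that the conditions on the exponents in our two-sided estimate cannot be omitted.

## 2 Kernels with Gaps

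Let $\Omega=(-1,1)^d$ and $S\subset\mathbb N_0^d$. We write $b_\alpha$ for $w_\alpha/\alpha!^2$ and consider

$$K(x,y)=\sum_{\alpha\in S}b_\alpha x^\alpha y^\alpha,\qquad b_\alpha>0,\qquad\sum_{\alpha\in S}b_\alpha<\infty.\tag{1}$$

The native space $\mathcal N_K$ consists of the functions $f(x)=\sum_{\alpha\in S}a_\alpha x^\alpha$ with $\|f\|_{\mathcal N_K}^2=\sum a_\alpha^2/b_\alpha<\infty$. Their coefficients are absolutely summable, so they extend continuously to the closed unit polydisc.

For a finite set $X\subset\Omega$ let $h_X=\sup_{x\in\Omega}\min_{y\in X}\|x-y\|_2$. The interpolant $s_{f,X}$ is the orthogonal projection of $f$ onto the span of $K(\cdot,y)$, $y\in X$. This makes sense even if $K$ is only positive semidefinite. We study the worst-case error

$$E_K(h):=\sup\left\{\|f-s_{f,X}\|_{L_\infty(\Omega)}:\ \|f\|_{\mathcal N_K}\le1,\ h_X\le h\right\}.$$

The residual $f-s_{f,X}$ vanishes on $X$ and has norm at most $\|f\|_{\mathcal N_K}$. Conversely, a function vanishing on $X$ has interpolant zero. Hence

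$$E_K(h)=\sup\left\{\|g\|_{L_\infty(\Omega)}:\ \|g\|_{\mathcal N_K}\le1,\ g|_X=0\text{ for some }X\text{ with }h_X\le h\right\}.\tag{2}$$

**Definition 1** *For $k\in\mathbb N$ the* exponent count *of $K$ is*

$$\nu(k):=\max_{1\le i\le d}\#\left(\{0\}\cup\{\alpha_i:\ \alpha\in S,\ |\alpha|<k\}\right).$$

We always have $1\le\nu(k)\le k$.

Our examples belong to the two classes singled out in [1]. Let $0=\lambda_0<\lambda_1<\dots$ be integers, and let $\varphi_j>0$ be summable with $\varphi_0=1$. With $\varphi(t)=\sum_j\varphi_jt^{\lambda_j}$, the *factorizable kernel* and the *dot product kernel* are

$$K(x,y)=\prod_{i=1}^d\varphi(x_iy_i)\qquad\text{and}\qquad K(x,y)=\varphi\left(\langle x,y\rangle/d\right).\tag{3}$$

For both of them

$$\sum_{|\alpha|\ge k}b_\alpha\le d\,\varphi(1)^{d-1}\sum_{\lambda_j\ge k/d}\varphi_j.\tag{4}$$

Indeed, in the first case some $\alpha_i$ is at least $k/d$, and in the second the left-hand side equals $\sum_{\lambda_j\ge k}\varphi_j$.

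We use two classical facts. By Descartes' rule, a nonzero sum $\sum_{j=1}^nc_je^{\mu_jx}$ with real $c_j,\mu_j$ has at most $n-1$ real zeros. By the Bernstein–Walsh and Cauchy inequalities, for every compact interval $I$ of positive length and every polynomial $p=\sum a_\alpha x^\alpha$ of degree at most $k$,

$$\sum_\alpha|a_\alpha|\le C(I,d)^k\max_{I^d}|p|.\tag{5}$$

The letters $c,C$ denote positive constants which may change from line to line, and $D(\zeta,r)$ is the open disc in $\mathbb C$ with centre $\zeta$ and radius $r$.

## 3 Exponential Sums in One Variable

In this section $z=x+iy\in\mathbb C$, and $p(z)=\sum_{j=1}^nc_je^{\mu_jz}\not\equiv0$ has real exponents and complex coefficients. The number of zeros of $p$ in a horizontal strip cannot be bounded in terms of $n$, as $1+e^{\mu z}$ shows. We shall prove that these zeros nevertheless form only $O(n)$ clusters.

The starting point is a known bound for the variation of the argument; compare Voorhoeve [12].

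**Lemma 1** *If $p$ has no zero with imaginary part $y$, then*

$$\int_{\mathbb R}\big|\partial_y\log|p(x+iy)|\big|\,dx\le\pi(n-1).$$

**Proof:** Let $\vartheta(x)$ be a continuous argument of $p(x+iy)$. By the Cauchy–Riemann equations the integral equals

$$\int_{\mathbb R}|\vartheta'(x)|\,dx=\int_0^\pi\#\{x:\ \vartheta(x)\in\theta+\pi\mathbb Z\}\,d\theta.$$

The points counted are the zeros of $x\mapsto\operatorname{Im}(e^{-i\theta}p(x+iy))$. This is a real exponential sum with at most $n$ terms, and it vanishes identically for at most one $\theta\in[0,\pi)$. Descartes' rule gives the claim. □

Next we show that one zero in a disc forces a definite contribution to this integral, wherever the other zeros lie. No growth condition is needed.

**Lemma 2** *There is an absolute constant $c_0>0$ such that every holomorphic function $f\not\equiv0$ on $D(\zeta,r)$ with $f(\zeta)=0$ satisfies*

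$$\iint_{D(\zeta,r)}\big|\partial_y\log|f|\big|\,dx\,dy\ge c_0r.$$

**Proof:** By scaling we may assume that the disc is $\mathbb D=D(0,1)$. The function $u=\log|f|$ has a locally integrable gradient, and $\Delta u=2\pi\sum_a\delta_a$, where $a$ runs through the zeros with multiplicity. Thus

$$2\pi\sum_a\partial_y\chi(a)=-\iint\partial_yu\,\Delta\chi\qquad\text{for all }\chi\in C_c^\infty(\mathbb D).\tag{6}$$

Fix $\psi\in C_c^\infty(D(0,1/2))$ with $\psi\ge0$ and $\psi(0)=1$, and set

$$\chi_0(z)=\int_0^1\psi(z-it)\,dt,\qquad B=\|\Delta\chi_0\|_\infty.$$

Then $\chi_0$ is supported in $D(0,3/2)$, and $\partial_y\chi_0(z)=\psi(z)-\psi(z-i)$.

Let $a$ be a zero, and let $s\ne0$ be real with $D(a,3|s|/2)\subset\mathbb D$. Suppose that $D(a+is,|s|/2)$ contains no zero. For $\chi(z)=s\chi_0((z-a)/s)$ all terms of the sum in (6) are then nonnegative, and the term of $a$ equals one. Since $|\Delta\chi|\le B/|s|$, we get

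$$\iint_{D(a,3|s|/2)}|\partial_yu|\ge\frac{2\pi|s|}B.\tag{7}$$

Now take any $t\in(-1/4,1/4)$ which is not the imaginary part of a zero. We construct a chain of zeros starting from $a_0=0$. Given $a_k$, put $s_k=t-\operatorname{Im}a_k\ne0$. If $D(a_k+is_k,|s_k|/2)$ contains a zero, we choose one as $a_{k+1}$. Otherwise we stop.

We have $|s_{k+1}|<|s_k|/2$ and $|a_{k+1}-a_k|\le\frac32|s_k|$. Therefore

$$|a_k|+\tfrac32|s_k|\le\tfrac32\sum_{l\le k}|s_l|\le3|t|<\tfrac34.$$

The $a_k$ are distinct, and $f$ has finitely many zeros in $|z|\le3/4$. So the construction stops, and (7) holds for the last pair $(a_k,s_k)$. The disc in (7) lies in the strip $|y-t|<\rho$ with $\rho=\frac52|s_k|$. Setting

$$w(y)=\int_{\{x:\,x+iy\in\mathbb D\}}|\partial_yu(x+iy)|\,dx,$$

we find

$$\frac1{2\rho}\int_{t-\rho}^{t+\rho}w(y)\,dy\ge\frac{2\pi}{5B}>\frac1B.$$

Hence the Hardy–Littlewood maximal function of $w$ exceeds $1/B$ almost everywhere on $(-1/4,1/4)$. The weak type $(1,1)$ inequality gives $1/2\le3B\|w\|_{L_1}$. This is the claim with $c_0=1/(6B)$. □

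**Lemma 3** *For every $r>0$, the set of $x\in\mathbb R$ for which $p$ has a zero in $\overline{D(x,r)}$ has measure at most $C(n-1)r$, with an absolute constant $C$.*

**Proof:** Consider $N$ zeros in the strip $|y|\le r$ with mutual distances at least $2r$. The discs of radius $r$ around them are disjoint and lie in the strip $|y|\le2r$. Lemmas 1 and 2 give $Nc_0r\le4r\pi(n-1)$.

Take such a family with $N$ maximal. Every zero in the strip $|y|\le r$ is within $2r$ of a member, so every $x$ in question is within $3r$ of the real part of a member. The measure is therefore at most $6rN\le24\pi(n-1)r/c_0$. □

## 4 Exponential Sums in Several Variables

To apply Lemma 3 along coordinate lines, we need to know that a zero is detected by a fixed proportion of the nearby lines. This is false for real lines, which miss an isolated real zero. It is true for complex lines. For $d=2$ this is related to the projection theorem of Alexander, Taylor and Ullman [13]. We derive it in all dimensions from the following case of the cross theorem of Siciak and Zahariuta; see [14, Chapter 5].

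**Theorem 1** *Let $U,W$ be open polydiscs, and let $A\subset U$ and $B\subset W$ be nonempty open sets. Let $\omega_A$ be the upper semicontinuous regularization of*

$$\sup\{v:\ v\text{ plurisubharmonic on }U,\ v\le1,\ v|_A\le0\},$$

*and define $\omega_B$ on $W$ in the same way. Then every holomorphic function on $(A\times W)\cup(U\times B)$ extends holomorphically to $\{(z,w)\in U\times W:\ \omega_A(z)+\omega_B(w)<1\}$.*

Given an entire function $f$ on $\mathbb C^d$, we call $\zeta\in\mathbb D^d$ *marked* if $f$ has a zero on at least one of the $d$ discs

$$\{(\zeta_1,\dots,\zeta_{i-1},t,\zeta_{i+1},\dots,\zeta_d):\ |t|\le1\},\qquad i=1,\dots,d.\tag{8}$$

**Lemma 4** *There are $\varepsilon_d,\theta_d\in(0,1]$, depending only on $d$, with the following property. If the marked points have relative measure less than $\varepsilon_d$ in $\mathbb D^d$, then $f$ has no zero in $\theta_d\overline{\mathbb D}^d$.*

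**Proof:** For $d=1$ we take $\varepsilon_1=\theta_1=1$. For $d\ge2$ we use induction. Set $U=\theta_{d-1}\mathbb D^{d-1}$ and

$$A=\{z\in U:\ f(z,\cdot)\text{ has no zero on }\overline{\mathbb D}\},\qquad B=\{w\in\mathbb D:\ f(\cdot,w)\text{ has no zero on }\overline U\}.$$

These sets are open. If $z\in U\setminus A$, then $(z,w)$ is marked for all $w$. If $w\in\mathbb D\setminus B$, the induction hypothesis shows that $(z,w)$ is marked for a proportion at least $\varepsilon_{d-1}$ of all $z\in\mathbb D^{d-1}$. By Fubini's theorem the relative measures of $U\setminus A$ in $U$ and of $\mathbb D\setminus B$ in $\mathbb D$ are at most $\varepsilon_d\theta_{d-1}^{2-2d}$ and $\varepsilon_d/\varepsilon_{d-1}$, respectively. We choose $\varepsilon_d$ so that both numbers are at most $4^{-d}$.

Let $v\le1$ be plurisubharmonic on $U$ with $v|_A\le0$, and let $z\in\frac12U$. The submean value inequality on $z+\frac12U$ gives $v(z)\le4^{d-1}\cdot4^{-d}$. Thus $\omega_A\le1/4$ on $\frac12U$, and likewise $\omega_B\le1/4$ on $\frac12\mathbb D$.

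We apply Theorem 1 to $1/f$. It gives a holomorphic function $F$ on $\frac12U\times\frac12\mathbb D$ with $Ff=1$ on the nonempty open subset $(A\cap\frac12U)\times\frac12\mathbb D$. By the identity theorem $Ff=1$ on all of $\frac12U\times\frac12\mathbb D$. The claim follows with $\theta_d=\theta_{d-1}/3$. □

**Definition 2** *An* exponential sum of order at most $n$ *is a function*

$$p(z)=\sum_{\mu\in F_1\times\dots\times F_d}c_\mu e^{\langle\mu,z\rangle},\qquad c_\mu\in\mathbb C,$$

*where each $F_i\subset\mathbb R$ has at most $n$ elements.*

This includes every sum of $n$ terms with real exponents, but it allows up to $n^d$ terms. We write $Q=[0,1]^d$.

**Theorem 2** *Let $p\not\equiv0$ be an exponential sum of order at most $n$, and let $Z\subset\mathbb C^d$ be its zero set. Then for all $r>0$*

$$\operatorname{vol}\{x\in Q:\ \operatorname{dist}(x,Z)\le r\}\le C_d(n-1)r,$$

*where $C_d$ depends only on $d$.*

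**Proof:** Denote the set by $T$, and put $R=r/\theta_d$. For $x\in T$ the function $f_x(\zeta)=p(x+R\zeta)$ has a zero in $\theta_d\overline{\mathbb D}^d$. By Lemma 4, its marked points have relative measure at least $\varepsilon_d$.

Let $G_i\subset Q\times\mathbb D^d$ be the relatively closed set of pairs $(x,\zeta)$ for which $f_x$ has a zero on the $i$-th disc in (8). With the measure of $\mathbb D^d$ normalized to one, we have

$$\varepsilon_d\operatorname{vol}T\le\sum_{i=1}^d|G_i|.$$

Fix $i$, the point $\zeta$, and the coordinates $x_l$ with $l\ne i$. Substituting $z_l=x_l+R\zeta_l$ for $l\ne i$ turns $p$ into an exponential sum in $z_i$ with at most $n$ terms, real exponents and complex coefficients. For almost all choices of the fixed variables this sum is not identically zero, since at least one of its coefficients is a nonzero entire function of the $z_l$. The condition $(x,\zeta)\in G_i$ says that it has a zero in $\overline{D(x_i,R)}$. By Lemma 3 and Fubini's theorem, $|G_i|\le C(n-1)R$. □

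**Remark 1** The bound is sharp up to the constant. For $p(z)=\prod_{j=1}^{n-1}(e^{z_1}-e^{j/n})$ and $r\le1/(2n)$ the volume equals $2(n-1)r$.

We now pass to discrete sets, following the idea of [8, 9] to estimate the measure of a sublevel set that contains the data sites. We need Nazarov's inequality [15] for real exponents: if $p(x)=\sum_{j=1}^nc_je^{\mu_jx}$ and $E\subset[0,1]$ has positive measure, then

$$\max_{[0,1]}|p|\le e^{\max_j|\mu_j|}\left(\frac C{|E|}\right)^{n-1}\sup_E|p|\tag{9}$$

with an absolute constant $C$.

**Corollary 1** *Let $p$ be an exponential sum of order at most $n$ with real coefficients, and let the finite set $Y\subset Q$ have fill distance at most $r$ in $Q$. Then*

$$\operatorname{vol}\left\{x\in Q:\ |p(x)|>\max_Y|p|\right\}\le2C_dnr.\tag{10}$$

*If $r\le1/(4C_dn)$, then with $\Gamma=\sum_i\max_{\mu\in F_i}|\mu|$ and a constant $C$ depending only on $d$,*

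$$\max_Q|p|\le C^ne^{\Gamma}\max_Y|p|.\tag{11}$$

**Proof:** We may assume that $p$ is not constant. Put $M=\max_Y|p|$. If $|p(x)|>M$, the segment from $x$ to a nearest point of $Y$ contains a zero of $p-M$ or of $p+M$. Both sums have order at most $n+1$, so Theorem 2 gives (10).

If $r\le1/(4C_dn)$, we thus have $|p|\le M$ on a set of volume at least $1/2$. We apply (9) to one variable at a time, as in [16]. Suppose that $|p|\le M$ on a set of volume at least $v$. The points $x'\in[0,1]^{d-1}$ whose fibre in this set has length at least $v/2$ form a set $E'$ of measure at least $v/2$. By (9),

$$|p|\le e^{\max_{\mu\in F_d}|\mu|}(2C/v)^{n-1}M\qquad\text{on }E'\times[0,1].$$

For each fixed $x_d$ we repeat the argument with $p(\cdot,x_d)$ and $E'$. After $d$ steps we obtain (11). □

By Remark 1, no inequality of the form (11) holds if $r$ is allowed to be a large multiple of $1/n$.

## 5 Error Bounds

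The next theorem holds for every kernel (1). It needs no assumption on $S$ and no decay of the weights beyond summability.

**Theorem 3** *There are constants $c_d,C>0$, depending only on $d$, such that the following holds. Let $k\in\mathbb N$ and $h_X\,\nu(2k)\le c_d$. For $\beta\in\mathbb N_0^d$ put*

$$A_{k,\beta}:=\sum_{\alpha\in S,\ |\alpha|\ge k}|\alpha|^{2|\beta|}b_\alpha.$$

*If $A_{k,\beta}<\infty$, which is always true for $\beta=0$, then all $g\in\mathcal N_K$ satisfy*

$$\|D^\beta g\|_{L_\infty(\Omega)}\le2A_{k,\beta}^{1/2}\|g\|_{\mathcal N_K}+k^{|\beta|}C^k\max_X|g|.\tag{12}$$

*In particular, for all $f\in\mathcal N_K$,*

$$\|D^\beta f-D^\beta s_{f,X}\|_{L_\infty(\Omega)}\le2A_{k,\beta}^{1/2}\|f\|_{\mathcal N_K}.\tag{13}$$

**Proof:** Write $g=\sum a_\alpha x^\alpha$ and $h=h_X$, and set

$$p(x)=\sum_{|\alpha|<2k}a_\alpha x^\alpha,\qquad t=\sum_{|\alpha|\ge2k}|a_\alpha|.$$

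Let $B=[\rho/e,\rho]^d$, where $\rho\in(0,1/2]$ will be fixed below in terms of $d$ only. On $X\cap B$ we have

$$|p|\le M:=\max_X|g|+\rho^{2k}t.$$

Assume that $2h$ is at most the side length of $B$. Every point of $B$ is within $\sqrt d\,h$ of a point whose closed $h$-ball lies in $B$. Hence $X\cap B$ has fill distance at most $(1+\sqrt d)h$ in $B$.

The substitution $x_i=\rho e^{-\xi_i}$ identifies $B$ with $Q$. It maps $X\cap B$ to a set with fill distance at most $r=e(1+\sqrt d)h/\rho$. It turns $p$ into an exponential sum of order at most $n=\nu(2k)\le2k$ with $\Gamma\le2kd$. If $c_d$ is small enough in terms of $\rho$ and $d$, the assumption on $h$ holds and (11) applies. It gives $\max_B|p|\le C^kM$.

Now we use (5) for the polynomial $y\mapsto p(\rho y)$ on $[1/e,1]^d$. This yields

$$\sum_{|\alpha|<2k}|a_\alpha|\rho^{|\alpha|}\le C_1^kM,$$

where $C_1\ge2$ depends on $d$ but not on $\rho$. We fix $\rho=1/C_1$, and then $c_d$. It follows that

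$$\sum_{|\alpha|<k}|a_\alpha|\le\rho^{-2k}M=C_1^{2k}\max_X|g|+t.$$

On $\Omega$ we have $|D^\beta x^\alpha|\le\max(k,|\alpha|)^{|\beta|}$. Therefore

$$\|D^\beta g\|_{L_\infty(\Omega)}\le k^{|\beta|}C_1^{2k}\max_X|g|+2\sum_{|\alpha|\ge k}|\alpha|^{|\beta|}|a_\alpha|.$$

The Cauchy–Schwarz inequality gives (12), and $g=f-s_{f,X}$ gives (13). □

The number $A_{k,0}^{1/2}$ is the bound of [1, Lemma 6] for the error of the Taylor polynomial of degree $k-1$. Thus interpolation meets this bound, up to a factor two, as soon as $1/h_X$ exceeds a multiple of the exponent count. For $S=\mathbb N_0^d$ we can take $k$ proportional to $1/h_X$, which gives orders of the kind known from [1, 2]. With gaps, $k$ can be much larger.

## 6 Lower Bounds and Exact Orders

From now on $K$ is one of the kernels (3). Constants may depend on $K$ and $d$, but not on $h$. We put

$$\tau(t):=\sum_{j\ge t}\varphi_j$$

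and consider a doubling condition and a gap condition on the exponents:

- **(D)** There is an integer $M\ge2$ with $\lambda_{Mj}\ge2\lambda_j$ for all $j\ge1$.
- **(G)** There is $\gamma>0$ with $\lambda_{j+1}-\lambda_j\ge\gamma\log j$ for all $j\ge1$.

For slowly decaying weights, a lower bound cannot afford the exponential factor in (5). We use instead the following lemma, which is in the spirit of the $\cos\pi\rho$ theorem for entire functions.

**Lemma 5** *Let $P$ be a polynomial of degree at most $N$ with $P(0)=1$. Then the set $\{s\in\mathbb R:\ |P(e^s)|\le1/2\}$ has measure at most $6\log(1+4N)$.*

**Proof:** Let $e^{s_i}$ be the moduli of the zeros of $P$, with multiplicity. Put $\kappa(a)=-\log(1-e^{-|a|})$, so that $\log|1-e^a|=a_+-\kappa(a)$. Then $\log|P(e^s)|\ge G(s)-H(s)$, where

$$G(s)=\sum_i(s-s_i)_+,\qquad H(s)=\sum_i\kappa(s-s_i).$$

From $\kappa(a)=\sum_{l\ge1}e^{-l|a|}/l$ we get $\int_{\mathbb R}\kappa=\pi^2/3$, and $\int_{-\infty}^a\kappa\le\kappa(a)$ for $a<0$. For $a>0$ we have $a+\kappa(a)\ge\log4$. Hence

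$$\int_{-\infty}^a\kappa\le3\left(a_++\kappa(a)\right)\qquad\text{for all }a\ne0.$$

The absolutely continuous function $W(s)=1+\int_{-\infty}^sH$ therefore satisfies $W\le1+3(G+H)$.

On the set in question $G\le H-\log2$, so $W\le6H=6W'$ almost everywhere on it. Its measure is thus at most

$$6\int_{\mathbb R}\frac{W'}W\le6\log\left(1+\frac{\pi^2N}3\right).\qquad\square$$

**Theorem 4** *Let $K$ be the factorizable kernel in (3), with $d\ge1$. There are $c,C>0$ such that the following holds for all sufficiently small $h$.*

1. *If (D) holds, then $E_K(h)^2\le C\,\tau(c/h)$.*
2. *If $(\varphi_j)$ is nonincreasing, then $E_K(h)^2\ge\frac14\,\tau\left(Ch^{-1}\log(1/h)\right)$.*
3. *If $(\varphi_j)$ is nonincreasing and (G) holds, then $E_K(h)^2\ge\frac14\,\tau(C/h)$.*

*In particular, for nonincreasing coefficients, (D) and (G) imply*

$$\frac14\sum_{j\ge C/h}\varphi_j\ \le\ E_K(h)^2\ \le\ C\sum_{j\ge c/h}\varphi_j.\tag{14}$$

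**Proof:** For the upper bound let $n=\lfloor c_d/h\rfloor\ge2$ and $k=\lfloor\lambda_n/2\rfloor\ge\lambda_n/3$. Then $\nu(2k)\le n$, so Theorem 3 applies. Fix $l$ with $2^l>3d$. For $j\le n/M^l$, condition (D) gives $\lambda_j\le2^{-l}\lambda_n<k/d$. Now (13) and (4) yield $E_K(h)^2\le C\tau(n/M^l)$, which proves part 1.

For the lower bounds let $m=\lceil4/h\rceil\ge2$, and define

$$l_i=\lceil m\log(m/i)\rceil,\qquad t_i=e^{-l_i/m},\qquad T=\{\pm t_i:\ 1\le i\le m-1\}.\tag{15}$$

Then $1\le l_i\le m^2$ and $(i-1)/m\le t_i\le i/m$. So $T$ has fill distance at most $2/m\le h/2$ in $(-1,1)$. The product $X$ of $T$ with a sufficiently fine grid in the other variables has $h_X\le h$.

Since $\lambda_0=0$ and $\varphi_0=1$, a function of $x_1$ has the same norm in $\mathcal N_K$ as in the native space of the univariate kernel $\varphi(xy)$. By (2), $E_K(h)$ is at least the norm of evaluation at $1$ on the univariate functions vanishing on $T$. This norm is the distance from the kernel section at $1$ to the span of the sections at $T$. Hence

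$$E_K(h)^2\ge\min_{u\in\mathbb R^T}\sum_{j=0}^\infty\varphi_j\Big(1-\sum_{t\in T}u_t\,t^{\lambda_j}\Big)^2.\tag{16}$$

Fix $u$. According to the parity of $\lambda_j$, the bracket equals $P_+(e^{-\lambda_j/m})$ or $P_-(e^{-\lambda_j/m})$. Here $P_\pm$ are real polynomials with $P_\pm(0)=1$, degree at most $m^2$, and at most $m$ terms. Consider the sets

$$V_\pm=\{\lambda\in\mathbb R:\ |P_\pm(e^{-\lambda/m})|\le1/2\}.$$

By Lemma 5, each has measure at most $6m\log(1+4m^2)$. By Descartes' rule, each has at most $2(m-1)$ boundary points, and so consists of at most $2m$ intervals or points.

Let $\delta_m=\min_{j\ge m}(\lambda_{j+1}-\lambda_j)$. An interval of length $\ell$ contains at most $1+\ell/\delta_m$ of the exponents $\lambda_j$ with $j\ge m$. Counting the first $m$ exponents separately, we see that at most

$$J=5m+\frac{12m\log(1+4m^2)}{\delta_m}$$

exponents lie in $V_+\cup V_-$. For all other indices the squared bracket in (16) exceeds $1/4$. As $(\varphi_j)$ is nonincreasing, we obtain $E_K(h)^2\ge\tau(J)/4$.

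We always have $\delta_m\ge1$, which gives part 2. Under (G) we have $\delta_m\ge\gamma\log m$, so $J\le Cm$. This gives part 3. □

All four entries of the table in the introduction follow from (14). Part 2 also shows that summability of the weights, which is the standing assumption in the definition of [1], implies no convergence order at all.

For the two types of weights treated in [1], we can dispense with (D) and (G) and include dot product kernels.

**Theorem 5** *Let $0=\lambda_0<\lambda_1<\dots$ be arbitrary integers, and let $K$ be the factorizable kernel with $d\ge1$ or the dot product kernel with $d\ge2$. Define*

$$L(t)=\lambda_{\lceil t\rceil}\quad\text{in the first case},\qquad L(t)=\min\{\lambda_j:\ \lambda_j\ge t\}\quad\text{in the second}.$$

*Suppose that either $\varphi_j=q^{\lambda_j}$ with $0<q<1$ and $\Psi(t)=L(t)$, or $\varphi_j=q^{\lambda_j}/\lambda_j!$ with $q>0$ and $\Psi(t)=L(t)\log L(t)$. Then there are $c,C>0$ such that for all sufficiently small $h$*

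$$e^{-C\Psi(C/h)}\le E_K(h)\le e^{-c\Psi(c/h)}.$$

**Proof:** For both kernels $\nu(L(t))\le\lceil t\rceil$. We take $t=c_d/(2h)$ and $k=\lfloor L(t)/2\rfloor$ in Theorem 3. The upper bound follows from (4), after extending the sum there to all integer exponents $\lambda\ge k/d$.

For the factorizable kernel we use the set $T$ from (15), which has fewer than $2m$ points. There is a nonzero polynomial $g(x)=\sum_{j\le2m}a_jx_1^{\lambda_j}$ that vanishes for $x_1\in T$. By (5),

$$\|g\|_{\mathcal N_K}\le C^{\lambda_{2m}}\max_{j\le2m}\varphi_j^{-1/2}\,\|g\|_{L_\infty(\Omega)}\le e^{C\Psi(2m)}\|g\|_{L_\infty(\Omega)}.$$

Now (2) gives the lower bound.

For the dot product kernel let $\lambda=\lambda_j=L(C/h)$ and $g(x)=\operatorname{Re}\left((x_1+ix_2)^\lambda\right)$. The zero set of $g$ consists of $\lambda$ hyperplanes through the origin at equal angles $\pi/\lambda$. If $C$ is large enough, it contains a finite set $X\subset\Omega$ with $h_X\le h$. We have $\|g\|_{L_\infty(\Omega)}\ge1$. Since $b_\alpha=\varphi_jd^{-\lambda}\lambda!/\alpha!$ for $|\alpha|=\lambda$,

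$$\|g\|_{\mathcal N_K}^2\le\frac{d^\lambda}{\varphi_j}\sum_{l=0}^\lambda\binom\lambda l=\frac{(2d)^\lambda}{\varphi_j}.$$

Again (2) gives the lower bound. □

The two classes thus react differently to gaps. For the factorizable kernel the relevant degree is the exponent with *index* about $1/h$. For the dot product kernel with $d\ge2$ it is the first exponent of *size* at least about $1/h$. If $\lambda_{j+1}/\lambda_j$ is bounded for $j\ge1$, the orders of [1] are therefore optimal for the dot product kernels of Theorem 5, up to the constants in the exponent.

## 7 The Conditions on the Exponents

We first show that (G) cannot be omitted from (14), and that the logarithm in part 2 of Theorem 4 does occur.

**Theorem 6** *Let $d=1$, $\lambda_j=j$ and $\varphi_j=(j+1)^{-1-2s}$ with $0<s<1$. Then, as $h\to0$,*

$$E_K(h)=\Theta\left(\left(\frac h{\log(1/h)}\right)^s\right).$$

**Proof:** The lower bound is part 2 of Theorem 4. For the upper bound put $\delta=h/\log(1/h)$. Let $\|g\|_{\mathcal N_K}\le1$ and $g|_X=0$, where $h_X\le h$. On the closed unit disc,

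$$|g(z)-g(z')|^2\le\sum_j\varphi_j\min(2,j|z-z'|)^2\le C|z-z'|^{2s}.\tag{17}$$

Let $B$ be the Blaschke product with zero set $X$. The subharmonic function $|g/B|$ is at most $|g(1)|+C|z-1|^s$ on the unit circle. Since $s<1$, the Poisson integral gives

$$|g(1-\sigma)|\le|B(1-\sigma)|\left(|g(1)|+C\sigma^s\right),\qquad0<\sigma\le1.\tag{18}$$

A point $1-t\in X$ with $\sigma\le t\le3/2$ contributes to $|B(1-\sigma)|$ the factor

$$\frac{t-\sigma}{t+\sigma-t\sigma}=1-\frac{\sigma(2-t)}{t+\sigma-t\sigma}\le e^{-\sigma/(4t)}.$$

Every subinterval of $(-1,1)$ of length $3h$ contains a point of $X$. Comparing the sum of the values $1/t$ with an integral, we get

$$|B(1-\sigma)|\le\exp\left(-\frac\sigma{12h}\log\frac{3/2}{\sigma+3h}\right).$$

For small $h$ this is at most $e^{-c\sigma/\delta}$ if $\sigma\le\sqrt h$, and at most $e^{-c/\sqrt h}$ if $\sqrt h\le\sigma\le1$.

Choose $\sigma=(\log2)\delta/c$. Then (17) and (18) give $|g(1)|\le\frac12|g(1)|+C\delta^s$, so $|g(1)|\le C\delta^s$. Inserting this into (18) shows $|g|\le C\delta^s$ on $[0,1]$. The same argument applies on $[-1,0]$. □

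In several variables (D) cannot be omitted either. Without it, no decay of the coefficients guarantees any convergence order.

**Theorem 7** *Let $d\ge2$, let $(\varphi_j)$ be positive and summable with $\varphi_0=1$, and let $\eta(h)\to0$ as $h\to0$. Then there are exponents satisfying (G) such that the factorizable kernel has $E_K(h)\ge\eta(h)$ along a sequence $h\to0$.*

**Proof:** We choose the exponents in blocks, starting from $\lambda_0=0$. Suppose that $\lambda_0,\dots,\lambda_{J-1}$ are fixed. Take $h<1/J$ with $\eta(h)\le\varphi_J/2$. Take a set $X\subset\Omega$ with $h_X\le h$ whose $N$ points have distinct first coordinates, and an odd integer $\ell\ge\log(J+N)$. For a large integer $\Lambda\ge\lambda_{J-1}+\ell$ set

$$\lambda_{J+i}=\Lambda+i\ell,\qquad0\le i<N.$$

The values $x_1^\ell$, $x\in X$, are distinct. So there is a unique polynomial $R(t)=\sum_{i<N}r_it^i$ with $R(x_1^\ell)=x_2^\Lambda$ for all $x\in X$. Since $|x_2|<1$ on $X$, its coefficients tend to zero as $\Lambda\to\infty$. The function

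$$g(x)=x_1^\Lambda\left(x_2^\Lambda-R(x_1^\ell)\right)$$

vanishes on $X$, and as $\Lambda\to\infty$ we have

$$g(1,\dots,1)\to1,\qquad\|g\|_{\mathcal N_K}^2=\frac1{\varphi_J^2}+\sum_{i<N}\frac{r_i^2}{\varphi_{J+i}}\to\frac1{\varphi_J^2}.$$

This norm does not depend on the later exponents. For large $\Lambda$, (2) therefore gives $E_K(h)\ge\varphi_J/2\ge\eta(h)$. We continue with $J+N$ in place of $J$. The resulting sequence satisfies (G) with $\gamma=1$. □

## 8 Future Work

For factorizable kernels without gaps and with slowly decreasing coefficients, the bounds of Theorem 4 differ by a factor $\log(1/h)$ in the argument of $\tau$. Theorem 6 closes this gap for a family of univariate kernels. We do not know the exact order for $d\ge2$.

Theorem 3 holds for all supports $S$, but we have proved matching lower bounds only for kernels of the form (3). It would be interesting to find the quantity that determines the order for a general sparse support. Finally, our constants deteriorate rapidly with the dimension, and we do not know the best dependence on $d$ in Theorem 2.
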